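# On Empty Slots in Submodular Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Rakhlin give two algorithms for contextual bandits with monotone submodular rewards and rank-$k$ matroid constraints. One fills all $k$ slots on every round and competes with $1/2$ of the optimum. The other plays sets of every size and competes with $1-e^{-1}$. We ask what the learner gains from each slot it may leave empty. If the permitted sizes are $\ell_1<\dots<\ell_m=k$, we show that the best factor is $1-\prod_j\big(1+\frac{\ell_j-\ell_{j-1}}{k}\big)^{-1}$, up to a term that vanishes as $k$ grows. In particular, $o(k)$ empty slots gain nothing in the limit. For coverage rewards, such as click probabilities, a few empty slots gain almost everything. With $d$ empty slots, the threshold factor for regret of order $\sqrt{An\,\mathsf{Reg_{sq}}}$ is exactly $1-\big(\sum_{j=0}^{d+1}1/j!\big)^{-1}$, that is, $1/2,\ 3/5,\ 5/8,\ 41/65,\dots$ Improving on $1/2$ or $3/5$ by a constant requires $\exp(k^{\Omega(1)})$ rounds.

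## 1. Introduction

In this note, we work in the submodular contextual bandit model of [FR21]. Each round $t=1,\dots,n$ begins with Nature revealing a context $x_t$ and a matroid $\mathcal M_t$ of rank $k$ on $[A]$, possibly chosen adaptively. The learner plays an independent set $S_t$ and receives a reward $r_t\in[0,1]$ with conditional mean $u^*(S_t,x_t)$. The function $u^*$ lies in a known class $\mathcal F$, and $u^*(\cdot,x):2^{[A]}\to[0,1]$ is monotone and submodular for each $x$. Writing $\mathsf{OPT}_t$ for the largest mean reward of an independent set on round $t$, the regret at factor $c$ is
$$\mathsf R_n(c)=\sum_{t=1}^n\big(c\cdot \mathsf{OPT}_t-u^*(S_t,x_t)\big).$$

The factor $1/2$ is attained in [FR21] with a regression oracle for sets of size $k$. The factor $1-e^{-1}$ uses an oracle for all sizes up to $k$, and the learner sometimes plays a nearly empty set. In applications such as product search, showing nineteen results instead of twenty may be acceptable when showing two is not. This suggests the question: *what factor can be attained when only some sizes may be played?*

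A *menu* is a set $L=\{\ell_1<\dots<\ell_m\}\subseteq[k]$ with $\ell_m=k$. An *$L$-learner* plays only sets whose size is in $L$. The menu $L_d=\{k-d,\dots,k\}$ allows $d$ empty slots. With $\ell_0=0$ and $\Delta_j=\ell_j-\ell_{j-1}$, define
$$c_L=1-\prod_{j=1}^m\Big(1+\frac{\Delta_j}{k}\Big)^{-1}.\tag{1}$$
Our first result is that $c_L$ is the threshold for general submodular rewards. Every smaller factor is attained with square-root regret under arbitrary matroids. Exceeding $c_L$ by a constant takes $\exp(\Omega(k))$ rounds, even with a cardinality constraint, no contexts and no noise. Since $c_{L_d}\le \frac12+\frac d{2k}$, a learner must give up a constant fraction of its slots to beat $1/2$ by a constant.

Our second result concerns *coverage functions*,
$$f(S)=\sum_{T\subseteq[A]}w_T\,\mathbf 1\{S\cap T\ne\emptyset\},\qquad w_T\ge0.\tag{2}$$
If a random user is interested in the set $T$ with probability $w_T$, then $f(S)$ is the probability of a click. For this class, the value of an empty slot does not decay with $k$. Let
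$$\gamma_d=1-\frac1{E_d},\qquad E_d=\sum_{j=0}^{d+1}\frac1{j!}.\tag{3}$$
With $d$ empty slots, every factor below $\gamma_d$ is attained under arbitrary matroids, with the same dependence on $A$ and $n$ as the first algorithm of [FR21]. For every $k\ge d+2$, no larger factor is attainable at this rate. For $d\in\{0,1\}$, no larger constant factor is attainable with any sublinear regret bound that is polynomial in $A$ and the oracle's regret. For $d\geq2$ we do not prove this stronger statement; see Remark 2.

The case of a single empty slot has a simple description.

> **Example.** Let $f$ be a coverage function, and score a base $S$ by
> $$f(S)-\frac14\sum_{s\in S}\big(f(S)-f(S-s)\big).$$
> The score discounts reward that depends on a single item, and it involves only sets of size $k$ and $k-1$. A base whose score no swap can improve earns at least $3/5$ of the optimum. In the worst case over matroids, no method making polynomially many queries of these two sizes guarantees a larger constant.

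**Prior work.** The factor $1/2$ for local search is classical [FNW78]. The closest result to ours is in [Ori26, Section 8], which determines the optimal factor when only bases may be queried. The case $L=\{k\}$ of our first threshold is therefore known. To our knowledge, the threshold for general menus and the results for coverage functions are new.

Recent bandit algorithms reach $1-e^{-1}$ under matroid constraints while playing only independent sets [WZ26, QA26], but they do not restrict the sizes of these sets. For rankings, [WZC+23] pass from $1/2$ to $1-e^{-1}$ by assuming a dummy item, which acts as an empty slot. Coverage-type rewards with at most $k$ items per round are studied in [PRVC24].

Our algorithms use the non-oblivious local search of Filmus and Ward [FW12, FW14]. The factor $1-(1+1/m)^{-m}$, which (1) gives for evenly spaced sizes, arises in the local search of [BF24]. The recurrence behind (3) appears in [Gai09, FW12]. Our observation is that a solution of this recurrence that vanishes after $d+1$ terms gives a potential that can be measured by deleting at most $d$ items. The exploration scheme is adapted from [FR21], and trading a small loss in the factor for a faster rate also appears in [QA26]. The lower bounds hide an optimal set, following [NW78, Von13]. The main difficulty is to do so within the class (2), which we resolve through a truncated moment problem.

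Section 2 describes the two potentials, and Section 3 turns them into bandit algorithms. Section 4 contains the lower bounds, and Section 5 gives examples. Proofs not given in the text are in the Appendix.

## 2. Structure of Local Optima

Fix a matroid of rank $k$. For a base $S$, let $\mathcal B(S)$ consist of $S$ and the bases obtained from it by one swap, so that $|\mathcal B(S)|\le kA$. Let $\bar f_S(\ell)$ be the average of $f$ over the $\ell$-element subsets of $S$. For $\lambda\in\mathbb R^L$, define
$$\mathcal T_\lambda f(S)=\sum_{\ell\in L}\lambda_\ell\,\bar f_S(\ell).$$
This potential depends only on values of $f$ that an $L$-learner can observe. We say that $\lambda$ *certifies the factor $c$ for $f$* if, in every matroid of rank $k$ and for all bases $S$ and $O$,
$$c f(O)-f(S)\le k\max_{S'\in\mathcal B(S)}\big(\mathcal T_\lambda f(S')-\mathcal T_\lambda f(S)\big).\tag{4}$$
In particular, local maxima of $\mathcal T_\lambda f$ are then $c$-approximate maximizers of $f$.

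**Lemma 1.** *For any menu $L$, the weights*
$$\lambda_{\ell_j}=\frac{\Delta_j}{\ell_j}\prod_{i=j}^m\Big(1+\frac{\Delta_i}k\Big)^{-1}$$
*certify $c_L$ for every nonnegative monotone submodular function. They satisfy $\|\lambda\|_1\le1+\log k$.*

The proof uses concavity of $\ell\mapsto\bar f_S(\ell)$ to bridge the gaps in the menu. For a coverage function much more is known about this sequence: its $j$th difference at $\ell=k$ determines the weight of the sets $T$ that meet $S$ exactly $j$ times. We exploit this by allowing weights of both signs.

**Lemma 2.** *For $0\le d\le k-1$, there is an explicit $\lambda\in\mathbb R^{L_d}$ that certifies $\gamma_d$ for every coverage function. It satisfies $\|\lambda\|_1\le(d+1)(2k+1)^d$.*

For $d=1$, the potential is $4/5$ times the score in the Example.

## 3. Contextual Bandit Algorithms

As in [FR20, FR21], we access $\mathcal F$ through online regression. The oracle needs to handle only the sizes on the menu.

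**Assumption 1.** *Before each round, an oracle provides a predictor $\hat u_t$ with values in $[0,1]$. For every adaptively chosen sequence with $|S_t|\in L$,*
$$\sum_{t=1}^n(\hat u_t(S_t,x_t)-r_t)^2-\inf_{u\in\mathcal F}\sum_{t=1}^n(u(S_t,x_t)-r_t)^2\le\mathsf{Reg_{sq}}.$$

The two oracle assumptions of [FR21] correspond to $L=\{k\}$ and $L=[k]$. The predictors need not be submodular.

For a base $S$, let $\mathcal D_S$ be the distribution that draws $\ell\in L$ with probability $|\lambda_\ell|/\|\lambda\|_1$ and returns a uniform $\ell$-element subset of $S$.

> **Algorithm 1.** Input: a menu $L$, weights $\lambda\in\mathbb R^L$, and $\rho\in(0,1)$.
>
> For $t=1,\dots,n$:
> 1. Receive $x_t$ and $\mathcal M_t$, and set $\hat f_t=\hat u_t(\cdot,x_t)$.
> 2. Find a base $\hat S_t$ at which no swap increases $\mathcal T_\lambda\hat f_t$ by more than $1/(kn)$.
> 3. With probability $1-\rho$, play $S_t=\hat S_t$. Otherwise draw $S'$ uniformly from $\mathcal B(\hat S_t)$ and play $S_t\sim\mathcal D_{S'}$.
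> 4. Pass $(x_t,S_t,r_t)$ to the oracle.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\lambda$ certifies $c$ for $u^*(\cdot,x)$ for every $x$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\mathsf R_n\big((1-\rho)c\big)\le2k\|\lambda\|_1\sqrt{\frac{kAn\,\big(2\,\mathsf{Reg_{sq}}+16\log(1/\delta)\big)}\rho}+\sqrt{n\log(1/\delta)}+1.$$
*In particular, this holds with $c=c_L$ for submodular rewards, and with $L=L_d$ and $c=\gamma_d$ for coverage rewards.*

**Proof.** Let $f_t=u^*(\cdot,x_t)$. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $\mathcal M_t$, and put $v_t=\mathbb E_t(\hat f_t(S_t)-f_t(S_t))^2$.

For each $S'\in\mathcal B(\hat S_t)$, the algorithm samples from $\mathcal D_{S'}$ with probability at least $\rho/(kA)$. Hence
$$|\mathcal T_\lambda\hat f_t(S')-\mathcal T_\lambda f_t(S')|\le\|\lambda\|_1\,\mathbb E_{S\sim\mathcal D_{S'}}|\hat f_t(S)-f_t(S)|\le\|\lambda\|_1\sqrt{kAv_t/\rho}.$$
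Together with (4) and the choice of $\hat S_t$, this gives
$$c\cdot\mathsf{OPT}_t-f_t(\hat S_t)\le\frac1n+2k\|\lambda\|_1\sqrt{kAv_t/\rho}.$$
Rewards are nonnegative, so $\mathbb E_tf_t(S_t)\ge(1-\rho)f_t(\hat S_t)$. Summing and applying Cauchy–Schwarz,
$$\sum_{t=1}^n\big((1-\rho)c\cdot\mathsf{OPT}_t-\mathbb E_tf_t(S_t)\big)\le1+2k\|\lambda\|_1\sqrt{\frac{kAn}\rho\sum_{t=1}^nv_t}.\tag{5}$$

We bound $\sum_tv_t$ as in [FR20]. Let $Y_t=(\hat f_t(S_t)-r_t)^2-(f_t(S_t)-r_t)^2$. Then $|Y_t|\le1$, $\mathbb E_tY_t=v_t$ and $\mathbb E_tY_t^2\le4v_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{-Y_t/8}\le e^{-v_t/16}$. Thus $\exp\sum_t(v_t/16-Y_t/8)$ has mean at most one, and with probability at least $1-\delta$,
$$\sum_tv_t\le2\sum_tY_t+16\log(1/\delta)\le2\,\mathsf{Reg_{sq}}+16\log(1/\delta).$$
By the Azuma–Hoeffding inequality, replacing $\mathbb E_tf_t(S_t)$ with $f_t(S_t)$ in (5) costs at most $\sqrt{n\log(1/\delta)}$, except with probability $\delta$. ∎

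**Remark 1.** Since $\mathsf R_n(c)\le\mathsf R_n((1-\rho)c)+\rho n$, tuning $\rho$ gives regret of order $(k^3A\|\lambda\|_1^2\,\mathsf{Reg_{sq}})^{1/3}n^{2/3}$ at the factor $c$ itself.

Step 2 takes $\mathcal O(kn\|\lambda\|_1)$ swaps, because $|\mathcal T_\lambda\hat f_t|\le\|\lambda\|_1$. The potential of Lemma 2 is computed from at most $(k+1)^d$ predictions. The potential of Lemma 1 can be estimated by sampling to accuracy $1/(8kn)$, and it then suffices to accept swaps with estimated gain at least $1/(2kn)$. The algorithm thus runs in polynomial time for every menu in the submodular case, and for every fixed $d$ in the coverage case.

## 4. Lower Bounds

In this section there are no contexts, the matroid is fixed, and rewards are noiseless. We take $A\ge2k$ to be a multiple of $k$.

We call $c$ a *barrier of order $b$* for the menu $L$ if there are a matroid and a class $\mathcal F$ of at most $A^k$ functions, each with $\mathsf{OPT}\ge1/2$, with the following property. For every $n$ and every $L$-learner, some $f\in\mathcal F$ satisfies
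$$\mathbb P\big(f(S_t)\le c\cdot\mathsf{OPT}\ \text{ for all }t\le n\big)\ge1-n\,(k^2/A)^{b+1}.$$
It follows that, for every $\varepsilon>0$, with probability at least $1/2$,
$$\mathsf R_n(c+\varepsilon)\ge\varepsilon n/2\qquad\text{whenever}\qquad n\le\tfrac12(A/k^2)^{b+1}.\tag{6}$$
Regression over such a class is statistically easy: the aggregating forecaster has $\mathsf{Reg_{sq}}=\mathcal O(\log|\mathcal F|)=\mathcal O(k\log A)$ [CL06, Chapter 3].

Our proofs place no limit on computation. They also apply to a learner that may play any independent set but sees the reward only when the size is in $L$.

### 4.1 Submodular rewards

**Proposition 2.** *For every menu $L$ and every integer $1\le b\le k/4$, the factor $c_L+b/k$ is a barrier of order $b$, with monotone submodular rewards and the constraint $|S|\le k$.*

Take $A=2k^2$ and $b=\lfloor\varepsilon k\rfloor$, with $\varepsilon\le1/4$. By (6), regret at the factor $c_L+2\varepsilon$ is linear for horizons up to $2^b$.

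### 4.2 Coverage rewards

Here we use the partition matroid with $k$ parts of size $A/k$ and capacity one in each part.

**Proposition 3.** *For $0\le d\le k-2$, the factor $\gamma_d$ is a barrier of order $1$ for $L_d$, with coverage rewards.*

Fix $k$ and $\varepsilon$, let $A$ grow, and take $n=\lfloor A^2/(2k^4)\rfloor$. Then (6) gives regret of order $A^2$, whereas $\sqrt{An\,\mathsf{Reg_{sq}}}=\mathcal O(A^{3/2}\sqrt{\log A})$. Combining this with Proposition 1, we see that $\gamma_d$ is exactly the supremum of the factors $c$ that admit a high-probability bound $\mathsf R_n(c)\le C(k,c)\sqrt{An\,\mathsf{Reg_{sq}}}$ for all coverage classes and all matroids, where $\mathsf{Reg_{sq}}\geq 1$.

This leaves room for a learner that tests pairs or triples of items and pays a higher power of $A$. The next result rules this out for zero or one empty slot.

**Proposition 4.** *Let $d\in\{0,1\}$, and let $b\ge1$ be an integer with $\omega:=32b^5/\sqrt k\le1/2$. Then $\gamma_d+\omega$ is a barrier of order $b$ for $L_d$, with coverage rewards.*

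With $A=2k^2$, improving $1/2$ or $3/5$ by a constant therefore takes $\exp(\Omega(k^{1/10}))$ rounds.

**Remark 2.** For $d\ge2$, we do not know whether a higher power of $A$ buys a factor above $\gamma_d$. Little is at stake for efficient learners. Approximating maximum coverage within any constant above $1-e^{-1}$ is NP-hard [Fei98], and $1-e^{-1}-\gamma_d<\min\{0.0072,\ 1/(d+2)!\}$ for $d\geq 2$.

## 5. Examples

### 5.1 Choosing a menu

If $d/k\to\mu$ as $k\to\infty$, then
$$c_{L_d}=1-\frac{(1+1/k)^{-d}}{2-d/k}\longrightarrow1-\frac{e^{-\mu}}{2-\mu}.$$
The limit is about $0.524$ at $\mu=1/10$ and $0.596$ at $\mu=1/2$. For large $k$, leaving half of the slots empty thus does less for general submodular rewards than leaving one slot empty does for coverage rewards.

Suppose instead that a platform can support any $m$ page lengths. By the AM–GM inequality, $c_L\le1-(1+1/m)^{-m}$, with equality for evenly spaced lengths. Two lengths, $k/2$ and $k$, give $5/9$.

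### 5.2 Widths

In [FR21], the diversity of a set of vectors is measured by its width $\mathcal W(S)=\mathbb E\max_{s\in S}\langle s,\eta\rangle$, for a centered random vector $\eta$. Once the origin is included, the width is a coverage function:
$$\mathcal W(S\cup\{0\})=\int_0^\infty\mathbb P\big(S\cap\{s:\langle s,\eta\rangle>y\}\ne\emptyset\big)\,dy.$$
The class (2) is closed under nonnegative combinations and under restriction to a category $C\subseteq[A]$. Hence it contains the anchored form of the recommendation model of [FR21],
$$u(S,x)=\sum_C\mathcal W\big((S\cap C)\cup\{0\}\big)\,\sigma(\langle\theta_C,x\rangle),\qquad\sigma\ge0.$$
Given a regression oracle for this model, Proposition 1 attains every factor below $5/8$ while leaving at most two slots empty.

## Appendix A. Proofs

We write $f(a\mid R)=f(R+a)-f(R)$. We use the following exchange property [Sch03, Corollary 39.12a]. Any two bases can be listed as $S=\{s_1,\dots,s_k\}$ and $O=\{o_1,\dots,o_k\}$, with $s_i=o_i$ on $S\cap O$, so that each $S^i=S-s_i+o_i$ is a base. To prove (4), it is therefore enough to show that
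$$\sum_{i=1}^k\big(\mathcal T_\lambda f(S^i)-\mathcal T_\lambda f(S)\big)\ge cf(O)-f(S).\tag{7}$$

**Proof of Lemma 1.** Fix $\ell\in[k]$, and let $R_i$ be a uniform $(\ell-1)$-element subset of $S-s_i$. Then
$$\bar f_{S^i}(\ell)-\bar f_S(\ell)=\frac\ell k\,\mathbb E\big[f(o_i\mid R_i)-f(s_i\mid R_i)\big].$$
Let $R$ be a uniform $\ell$-element subset of $S$. We can couple $R_i\subseteq R$ by deleting $s_i$ from $R$ if it is present, and a uniform element otherwise. Submodularity and monotonicity give
$$\sum_i\mathbb Ef(o_i\mid R_i)\ge\mathbb E\sum_if(o_i\mid R)\ge f(O)-\bar f_S(\ell).$$
We also have $\sum_i\mathbb Ef(s_i\mid R_i)=k(\bar f_S(\ell)-\bar f_S(\ell-1))$. The increment $\bar f_S(\ell)-\bar f_S(\ell-1)$ is the expected marginal value of the $\ell$th element in a random ordering of $S$, so it is nonincreasing in $\ell$.

Put $g_j=f(O)-\bar f_S(\ell_j)$ for $0\le j\le m$. The increment at $\ell_j$ is then at most $(g_{j-1}-g_j)/\Delta_j$, and we obtain
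$$\frac{\Delta_j}{\ell_j}\sum_i\big(\bar f_{S^i}(\ell_j)-\bar f_S(\ell_j)\big)\ge\Big(1+\frac{\Delta_j}k\Big)g_j-g_{j-1}.$$
Multiply by $\prod_{i\ge j}(1+\Delta_i/k)^{-1}$ and sum over $j$. The left side becomes the left side of (7). The right side telescopes to $g_m-(1-c_L)g_0$. Since $g_m=f(O)-f(S)$ and $g_0\le f(O)$, this is at least $c_Lf(O)-f(S)$.

Finally, $\|\lambda\|_1\le\sum_j\Delta_j/\ell_j\le\sum_{i=1}^k1/i\le1+\log k$. ∎

**Proof of Lemma 2.** Define
$$a_j=\frac1{E_d}\sum_{i=1}^{d+1-j}\frac{j!}{(j+i)!}\quad(0\le j\le d),\qquad a_j=0\quad(j>d).$$
Comparing the sums term by term shows that $\gamma_d=a_0\ge a_1\ge\dots\ge0$. Moreover, $ja_{j-1}-a_j$ equals $1/E_d$ for $1\le j\le d+1$ and vanishes for larger $j$. Thus
$$1+a_j-ja_{j-1}\ge\gamma_d\qquad\text{for all }j\ge1.\tag{8}$$
Let $\psi(j)=a_0+\dots+a_{j-1}$, with $\psi(0)=0$, and let $\Psi(S)=\sum_Tw_T\,\psi(|S\cap T|)$.

We first show that $\Psi=\mathcal T_\lambda f$ on sets of size $k$, for some $\lambda\in\mathbb R^{L_d}$. Let $N_j(S)$ be the total weight of the sets $T$ with $|S\cap T|=j$. For $D\subseteq S$, the difference $f(S)-f(S\setminus D)$ is the weight of the sets $T$ with $\emptyset\ne S\cap T\subseteq D$. By Möbius inversion, for nonempty $J\subseteq S$, the sets with $S\cap T=J$ have weight $-\sum_{D\subseteq J}(-1)^{|J\setminus D|}f(S\setminus D)$. Summing over $|J|=j\geq1$,
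$$N_j(S)=-\binom kj\sum_{i=0}^j(-1)^{j-i}\binom ji\bar f_S(k-i).$$
Since $\psi$ is constant from $d+1$ onward,
$$\Psi(S)=\psi(d+1)f(S)-\sum_{j=1}^d\big(\psi(d+1)-\psi(j)\big)N_j(S).$$
These two formulas define $\lambda$. As $\psi\le d+1$, they give $\|\lambda\|_1\le(d+1)\sum_{j=0}^d\binom kj2^j\le(d+1)(2k+1)^d$.

It remains to prove (7). By linearity, we may assume $f(S)=\mathbf 1\{S\cap T\ne\emptyset\}$. Let $j=|S\cap T|$. If $j=0$, the left side of (7) is $|O\cap T|\,a_0\ge\gamma_df(O)$, as required.

If $j\ge1$, then
$$\Psi(S^i)-\Psi(S)\ge a_j\mathbf 1\{o_i\in T\}-a_{j-1}\mathbf 1\{s_i\in T\}.$$
This is an equality unless both indicators equal one, in which case it follows from $a_j\le a_{j-1}$. Therefore
$$f(S)+\sum_i\big(\Psi(S^i)-\Psi(S)\big)\ge1+|O\cap T|\,a_j-ja_{j-1}.$$
By (8), the right side is at least $\gamma_d$ if $O$ meets $T$, and at least $\gamma_d-a_j\ge0$ otherwise. ∎

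The three lower bounds share a standard argument.

**Lemma 3.** *Consider the uniform matroid of rank $k$ or the partition matroid of Section 4.2. Suppose that each base $O$ is assigned a monotone function $f_O$ with values in $[0,1]$ and $f_O(O)\ge1/2$. Suppose that a single function $v:L\to[0,1]$ satisfies $v(k)\le cf_O(O)$ and*
$$f_O(S)=v(|S|)\quad\text{for all $O$ and all independent $S$ with }|S|\in L,\ |S\cap O|\le b.\tag{9}$$
*Then $c$ is a barrier of order $b$.*

**Proof.** Draw the base $O$ uniformly. In both matroids, $\mathbb P(Q\subseteq O)\le(k/A)^{|Q|}$ for every set $Q$.

Run the learner with the answers $v(|S_t|)$. Its plays are independent of $O$, so each has $|S_t\cap O|>b$ with probability at most $\binom k{b+1}(k/A)^{b+1}\le(k^2/A)^{b+1}$. If this never happens, then by (9) and induction on $t$, the run coincides with the run on $f_O$. Each $S_t$ extends to a base with the same intersection with $O$, so $f_O(S_t)\le v(k)\le cf_O(O)$. Averaging over $O$ yields a fixed $O$ with the required probability. ∎

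From here on there are no contexts, and $x$ denotes $|S\cap O|$.

**Proof of Proposition 2.** Let $\kappa=k-b$ and $\beta=\kappa/(\kappa+1)$. Define
$$p(x)=\beta^x\quad(0\le x\le b),\qquad p(x)=\beta^b\,\frac{k-x}\kappa\quad(b\le x\le k).$$
The sequence $p$ is nonnegative and nonincreasing. It is convex because $\beta^b-\beta^{b-1}=-\beta^b/\kappa$.

Enlarge the menu to $L'=[k]\cap\bigcup_{\ell\in L}\{\ell-b+1,\dots,\ell\}$. List its elements as $y_1<y_2<\cdots$, and put $y_0=0$. Set $q(0)=1$ and
$$q(y_i)=q(y_{i-1})\Big(1+\frac{y_i-y_{i-1}}\kappa\Big)^{-1}.$$
Interpolate linearly, and keep $q$ constant beyond $k$. The slope on $[y_{i-1},y_i]$ is $-q(y_i)/\kappa$. Hence $q$ is positive, nonincreasing and convex, and
$$\beta\,q(y-1)=q(y)\qquad\text{for all }y\in L'.\tag{10}$$

Now let
$$f_O(S)=1-p(|S\cap O|)\,q(|S\setminus O|).$$
Its marginal values are $(p(x)-p(x+1))q(y)$ and $p(x)(q(y)-q(y+1))$, where $y=|S\setminus O|$. Both are nonnegative and nonincreasing in $x$ and $y$. So $f_O$ is monotone and submodular, with values in $[0,1]$ and $f_O(O)=1$.

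If $|S|=\ell\in L$ and $x\le b$, then $x$ applications of (10) give $\beta^xq(\ell-x)=q(\ell)$. Thus (9) holds with $v(\ell)=1-q(\ell)$.

It remains to bound $q(k)$. Fix $j$ and let $s=\min\{b,\Delta_j\}-1$. The elements of $L'$ in $(\ell_{j-1},\ell_j]$ are the last $s+1$ integers of this interval. Hence
$$\log\frac{q(\ell_{j-1})}{q(\ell_j)}=s\log\Big(1+\frac1\kappa\Big)+\log\Big(1+\frac{\Delta_j-s}\kappa\Big)\le\int_0^s\frac{dz}\kappa+\int_s^{\Delta_j}\frac{dz}{\kappa+z-s}.$$
On their ranges, both integrands are at most $(1+\vartheta)/(k+z)$, where $1+\vartheta=(k+b)/(k-b)$. So the right side is at most $(1+\vartheta)\log(1+\Delta_j/k)$. Summing over $j$ and writing $a=1-c_L$,
$$q(k)\ge a^{1+\vartheta}\ge a-\vartheta a\log(1/a)\ge a-\vartheta/e.$$
For $b\le k/4$ we have $\vartheta/e\le8b/(3ek)\le b/k$. Thus $v(k)\le c_L+b/k$, and Lemma 3 applies. ∎

For the remaining proofs, let $P_1,\dots,P_k$ be the parts and let $O=\{o_1,\dots,o_k\}$ with $o_i\in P_i$. Call the elements outside $O$ *ordinary*. For $I,J\subseteq[k]$, define
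$$T(I,J)=\{o_i:i\in I\}\cup\bigcup_{j\in J}(P_j-o_j).$$
Given $S$, let $X=\{i:o_i\in S\}$, and let $Z$ index the parts in which $S$ has no ordinary element. Then
$$S\cap T(I,J)=\emptyset\iff I\cap X=\emptyset\ \text{ and }\ J\subseteq Z.\tag{11}$$
With $x=|X|$ and $z=|Z|$, an independent set $S$ has exactly $z-x$ empty slots.

**Proof of Proposition 3.** For each $i\in[k]$ and each $J\subseteq[k]\setminus\{i\}$ of size $j\le d+1$, give $T(\{i\},J)$ the weight
$$w_j=\frac1{kE_d\,j!\binom{k-1}j}.$$
Let $f_O$ be the resulting coverage function. The sets with $|J|=j$ have total weight $1/(E_d\,j!)$, so all the weights sum to one and $f_O(O)=1$. Note that $(k-1-j)w_{j+1}=w_j$ for $j\le d$.

If $S$ is independent and disjoint from $O$, then by symmetry $f_O(S)$ depends only on $|S|$. Call this value $v(|S|)$. A base of ordinary elements misses exactly the sets with $J=\emptyset$, so $v(k)=1-1/E_d=\gamma_d$.

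Now let $S$ be independent with $S\cap O=\{o_i\}$, and let $D$ index its empty parts, with $|D|\le d$. Put $R=S-o_i$, and let $s\in P_i$ be ordinary. Adding $o_i$ to $R$ newly covers the sets $T(\{i\},J)$ with $J\subseteq D$. Adding $s$ instead newly covers the sets $T(\{i'\},J\cup\{i\})$ with $J\subseteq D$ and $i'\notin J\cup\{i\}$. Therefore
$$f_O(o_i\mid R)=\sum_{j=0}^{|D|}\binom{|D|}jw_j=\sum_{j=0}^{|D|}\binom{|D|}j(k-1-j)w_{j+1}=f_O(s\mid R).$$
So $f_O(S)=f_O(R+s)=v(|S|)$, and Lemma 3 applies with $b=1$. ∎

To hide $b$ elements of $O$ at once, we add sets of small total weight that cancel the visible interactions among these elements. The next lemma is used to keep the added weights nonnegative.

Let $\|p\|$ denote the supremum norm on $[0,1]$. Markov's inequality states that $\|p'\|\le2b^2\|p\|$ for every polynomial $p$ of degree at most $b$ [BE95, Section 5.1].

**Lemma 4.** *Let $\Lambda$ be a linear functional on polynomials of degree at most $b$, with $|\Lambda(p)|\le N\|p\|$. Then there is a measurable $g$ with $|g|\le64b^4N$ such that $\Lambda(p)=\int_0^1p(s)g(s)\,s\,ds$ for all such $p$.*

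**Proof.** By Markov's inequality, $|p|\ge\|p\|/2$ on a subinterval of $[0,1]$ of length $1/(4b^2)$. The measure $s\,ds$ gives this subinterval mass at least $1/(32b^4)$. Hence $|\Lambda(p)|\le64b^4N\int_0^1|p(s)|\,s\,ds$. Extend $\Lambda$ to $L^1(s\,ds)$ by the Hahn–Banach theorem, and represent the extension by a bounded function. ∎

**Proof of Proposition 4.** Call $\varphi:\{0,\dots,k\}\to\mathbb R$ *admissible* if there are weights $a_I\ge0$ with
$$\varphi(|X|)=\sum_{I\subseteq[k]}a_I\mathbf 1\{I\cap X=\emptyset\}\qquad\text{for all }X\subseteq[k].$$
The function $1-x/k$ is admissible: take $I$ to be a uniform singleton. So is $s^x$ for $s\in[0,1]$: put each index in $I$ independently with probability $1-s$. Nonnegative mixtures of admissible functions are admissible, and every admissible function is nonnegative and nonincreasing.

Suppose that $U(x,z)$ is a nonnegative combination of terms $\binom zj\varphi(x)$ with $\varphi$ admissible. By (11), $U(x,z)$ is the weight of the sets missed by $S$, under some nonnegative weighting of the $T(I,J)$. The total weight is $U(0,k)$. Hence
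$$f_O(S)=\tfrac13\big(U(0,k)-U(x,z)\big)\tag{12}$$
is a coverage function, with values in $[0,1]$ provided that $U(0,k)\le3$.

*Step 1: three admissible functions.* Let $h=1/(\omega k)$, so that $1/k\le h\le1$. Define
$$\Lambda_1(p)=p''(1)+p'(1),$$
$$\Lambda_0(p)=\frac{p''(1)}2-\frac{p(1-h)-p(1)+hp'(1)}{h^2}-\frac{p'''(1)+4p''(1)+2p'(1)}{2k}.$$
On monomials,
$$\Lambda_1(s^x)=x^2,\qquad\Lambda_0(s^x)=\binom x2-\frac{(1-h)^x-1+hx}{h^2}-\frac{x^2(x+1)}{2k}.$$
For $p$ of degree at most $b$, Markov's inequality gives $|\Lambda_1(p)|\le6b^4\|p\|$. By Taylor's theorem, the first two terms of $\Lambda_0(p)$ together have absolute value at most $h\|p'''\|/6$. Therefore
$$|\Lambda_0(p)|\le\Big(\frac43hb^6+\frac{14b^6}k\Big)\|p\|\le16hb^6\|p\|.$$
Since $\omega^2k=1024b^{10}$, Lemma 4 provides representing functions with
$$|g_1|\le384b^8\le2\omega k,\qquad|g_0|\le1024hb^{10}=\omega.$$
With $\theta=1-\omega-\frac1k+\frac\omega{2k}\ge0$, the following functions are therefore admissible:
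$$\begin{aligned}
\varphi_2(x)&=1-\frac xk+\omega\int_0^1s^x\,s\,ds=1-\frac xk+\frac\omega{x+2},\\
\varphi_1(x)&=1-\frac xk+\frac1{k^2}\int_0^1s^x\big(2\omega k+g_1(s)\big)\,s\,ds,\\
\varphi_0(x)&=\theta\Big(1-\frac xk\Big)+\omega^2(1-h)^x+\frac1{k^2}\int_0^1s^x\big(\omega+g_0(s)\big)\,s\,ds.
\end{aligned}$$
Each is a linear term plus a nonincreasing function. Thus $\varphi_1$ and $\varphi_2$ each decrease by at least $1$ between $x=0$ and $x=k$, and $\varphi_0$ decreases by at least $\theta$.

*Step 2: two identities.* Let $x\le b$. Evaluating the integrals through $\Lambda_1$ and $\Lambda_0$, and using $(kh)^{-2}=\omega^2$, we find
$$\begin{aligned}
\varphi_1(x)&=1-\frac xk+\frac{x^2}{k^2}+\frac{2\omega}{k(x+2)},\\
\varphi_0(x)&=\theta+\omega^2-(\theta+\omega)\frac xk+\frac1{k^2}\left[\binom x2-\frac{x^2(x+1)}{2k}+\frac\omega{x+2}\right].
\end{aligned}$$
Since $\frac{x(x+1)}{x+2}=x-1+\frac2{x+2}$, the bracket equals $\binom{x+1}2\varphi_2(x)-x-\frac\omega2(x-1)$. Put $\beta=1+\omega/k$ and $\alpha=\theta+\omega^2+\omega/(2k^2)$, and note that $\alpha\le1$. We obtain, for all $x\le b$,
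$$\varphi_1(x)=\beta-\frac xk\varphi_2(x),\qquad\varphi_0(x)=\alpha-\frac{\beta x}k+\frac1{k^2}\binom{x+1}2\varphi_2(x).\tag{13}$$

*Step 3: no empty slot.* In (12), take $U(x,z)=\varphi_1(x)+\frac zk\varphi_2(x)$. Then $U(0,k)=\beta+1+\omega/2\le3$. By (13), $U(x,x)=\beta$ for $x\le b$. So (9) holds for $L_0$, with $3v(k)=1+\omega/2$.

On the other hand, $3f_O(O)=U(0,k)-U(k,k)\ge2$. Lemma 3 applies with $c=\frac12+\omega$.

*Step 4: one empty slot.* In (12), take
$$U(x,z)=\varphi_0(x)+\frac zk\varphi_1(x)+\frac1{k^2}\binom z2\varphi_2(x).$$
For $x\le b$, (13) and the identity $\binom{x+1}2+\binom x2=x^2$ give
$$U(x,x)=\alpha,\qquad U(x,x+1)-U(x,x)=\frac1k\Big(\varphi_1(x)+\frac xk\varphi_2(x)\Big)=\frac\beta k.$$
Hence (9) holds for $L_1$, with
$$3v(k)=U(0,k)-\alpha=\beta+\frac{k-1}{2k}\Big(1+\frac\omega2\Big)\le\frac32+\frac\omega2.$$
In particular, $U(0,k)\le3$. Since $k\ge15/\omega$,
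$$3f_O(O)\ge\theta+1+\frac{k-1}{2k}\ge\frac52-\omega-\frac3{2k}\ge\frac52-1.1\,\omega.$$
For $\omega\le1/2$ this gives $f_O(O)\ge1/2$. Also, $(\frac35+\omega)(\frac52-1.1\,\omega)\ge\frac32+\frac\omega2$ in this range. Lemma 3 applies with $c=\frac35+\omega$. ∎
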